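# Robust Influence Maximization with Wrong Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust influence maximization assumes that every edge probability lies in a given confidence interval. We ask what $k$ seeds can guarantee when $b$ of the intervals, at unknown places, are wrong by arbitrary amounts. One wrong interval can ruin an optimal seed set. Nevertheless, every independent cascade network has a seed set that loses only a factor $1-O(\sqrt{b/k})$, beyond the gap between the two ends of the intervals. A positive guarantee independent of the network size exists exactly when $b<k$, and its order is $1-b/k$. Both rates are tight. For intervals of width zero and small $b/k$, the best polynomial-time guarantee is $1-1/e-\varTheta(b/k)$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. If instead all edges around $b=o(k)$ users may be overestimated, the best guarantee tends to exactly $1/2$. The proofs read reverse reachable sets as ranked ballots, which connects robust seeding to Condorcet winning sets.

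## 1 Introduction

Influence maximization [2] asks for $k$ seeds that start the largest expected cascade in a social network. Since edge probabilities are only estimated, Chen, Lin, Tan, Zhao and Zhou [1] replace them by a product $\Theta$ of confidence intervals. They judge a seed set by its *robust ratio*, the worst case over $\Theta$ of its spread divided by the optimal spread. Their algorithm LUGreedy has a guarantee that tends to $1-1/e$ as the intervals shrink.

That guarantee requires *all* the intervals to be correct. A union bound secures this against sampling noise. It does nothing about a friendship that has since ended, a tie that was never recorded, or an edge whose data were fabricated. Widening the intervals is no remedy either: if any one edge may be wrong, the smallest product of intervals that contains all the possibilities is the whole cube.

In this paper, we ask how many wrong intervals a seed set can survive, and at what price. It is not clear that anything can be guaranteed. One edge can change the spread by almost the number of nodes, and the wrong edges may be chosen after the seeds. We show that the worst-case price depends, up to constants, only on $\beta=b/k$.

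The reason is structural. Every network has a few *anchors* which, once seeded, leave no other node on which much of the cascade depends. To find them, we let each user rank the nodes that can reach her, in the order of a backward search. An error at a node can hurt her only if she ranks that node above all seeds. We therefore want a committee to which no outside candidate is preferred by many voters, an object studied in social choice.

Our contributions are the following.

- **(a)** We determine the order of the best guaranteed robust ratio, and of its distance from 1, for all $k$ and $b$. There is an exact threshold at $b=k$ (Theorem 1).
- **(b)** We show that $2h$ anchors make the spread Lipschitz at the estimate, in the $\ell_1$ norm, with relative constant $13/h$ (Theorem 5).
- **(c)** We give polynomial-time algorithms, with a matching hardness result for small $\beta$ (Theorem 9).
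- **(d)** We prove the tight constant $1/2$ for overrated users (Theorem 10).

The paper is theoretical, and its numerical constants are not optimized. Some proofs are deferred to the appendix.

### 1.1 Additional Related Work

The closest general guarantee is due to He and Kempe [3], building on Krause et al. [4]. For a finite family $\Sigma$ of spread functions, they approach $1-1/e$ times the best robust ratio using about $k\ln|\Sigma|$ seeds. They also prove $n^{1-\epsilon}$-hardness with fewer seeds. In our setting, with $m$ edges, their method enumerates $m^{O(b)}$ scenarios and uses $O(kb\log m)$ seeds, even for intervals of width zero. It does not say how large the best ratio is. We use $k$ seeds and bound the ratio itself.

Limiting the number of deviating parameters is the idea of Bertsimas and Sim [5]. Nannicini et al. [6] give an exact branch-and-cut algorithm for a threshold model with such budgets, and Logins et al. [7] evaluate diffusion under node attacks. In deletion-robust submodular maximization [8, 9], the adversary deletes chosen seeds but cannot change the function. Kleinberg [10] finds sets, of size independent of the network, that detect a few edge failures in a deterministic graph. We know of no earlier size-independent bound on the robust ratio under arbitrary edge errors.

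The standard smoothness bounds for the spread ([1, Lemma 4], [11]) hold for every seed set, and so carry a factor that can be as large as the number of nodes. Theorem 5 uses a coupling of the same kind, and removes that factor by choosing some of the seeds. Reverse reachable sets come from Borgs et al. [12].

Condorcet winning sets were introduced by Elkind et al. [13]. Jiang et al. [14] proved that some committee of size $h$ is beaten by any outsider on only an $O(1/h)$ fraction of the ballots. Better constants appear in [15, 16, 17]. Our Lemma 4 is this known theorem, which we reprove in the algorithmic form we need. Lemma 3 adapts the minimax argument of Charikar et al. [15], and the fixed point in Section 4 is in the spirit of the equilibria of [16].

## 2 Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n\ge k$ nodes. Draw independent uniform variables $\xi_e\in[0,1]$. A parameter vector $\theta=(p_e)_{e\in E}$ determines the live-edge graph $L_\theta=\{e:\xi_e<p_e\}$. We use the same $\xi$ for all $\theta$.

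The spread $\sigma_\theta(S)$ is the expected number of nodes reachable from $S$ in $L_\theta$. It is monotone and submodular [2]. Put $\mathrm{OPT}_j(\theta)=\max_{|S|\le j}\sigma_\theta(S)$. For a compact set $\Psi$ of parameter vectors, the robust ratio is
$$g(\Psi,S)=\min_{\theta\in\Psi}\frac{\sigma_\theta(S)}{\mathrm{OPT}_k(\theta)}.$$

Let $\Theta=\times_{e}[l_e,r_e]$, with extreme vectors $\theta^-=(l_e)$ and $\theta^+=(r_e)$. An edge is *wrong* under $\theta$ if $p_e\notin[l_e,r_e]$. A tie believed to be absent is an edge with interval $[0,0]$. Let $\Theta^b$ be the set of all $\theta\in[0,1]^E$ with at most $b$ wrong edges.

**Problem 1 (Robust Influence Maximization with Wrong Intervals).** *Given $G$, $\Theta$ and integers $k,b\ge1$, find a set $S$ of $k$ nodes maximizing $g(\Theta^b,S)$.*

We write $\beta=b/k$, and measure the width of $\Theta$ by
$$\alpha^*(\Theta)=\frac{\mathrm{OPT}_k(\theta^-)}{\mathrm{OPT}_k(\theta^+)}.$$
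This is the gap ratio $\alpha(\Theta)$ of [1] with optimal sets in place of greedy sets. It equals 1 when $\Theta$ is a single point. To isolate the effect of wrong intervals, let $\rho(k,b)$ be the infimum of $\max_{|S|=k}g(\Theta^b,S)$ over all graphs and all one-point spaces $\Theta$.

**Example 1.** A root points to a hub, the hub points to many leaves, and there are $k-1$ isolated nodes. All intervals are $[1,1]$. The unique optimal seed set, which LUGreedy returns, consists of the root and the isolated nodes. If the edge into the hub is wrong, its ratio can fall to $k/(n-1)$.

Sets with fewer than $k$ nodes may always be padded. We also use a standard *subset property* of a monotone submodular $f$ with $f(\emptyset)=0$. If $|S|=j'\ge j$, a uniformly random $j$-subset of $S$ has expected value at least $(j/j')f(S)$, and greedy selection inside $S$ attains this value.

## 3 Algorithms and Analysis for Wrong Intervals

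Our main result is the following.

**Theorem 1.** *Let $1\le b<k$. For every $G$ and $\Theta$ there is a set $S$ of $k$ nodes with*
$$g(\Theta^b,S)\ \ge\ \alpha^*(\Theta)\cdot\max\Big\{1-7\sqrt\beta,\ \frac{1-\beta}{20}\Big\}.$$
*Conversely, $\rho(k,b)\le\min\{1-\sqrt{\beta/8},\ 1-\beta\}$. Hence $1-\rho(k,b)=\varTheta(\sqrt\beta)$ and $\rho(k,b)=\varTheta(1-\beta)$. For $b\ge k$, we have $\rho(k,b)=0$.*

The two guarantees follow from Theorems 6 and 7, and the converse from Theorem 8.

### 3.1 Reverse Reachable Sets as Ballots

A *ballot* $\pi$ is a sequence of distinct nodes. We write $\pi_{<c}$ for the nodes listed before $c$, and $\pi_{\le c}$ when $c$ is included. A *profile* gives each ballot a weight $w(\pi)\ge0$. For any profile we define:

- $\mathrm{cov}(S)$, the weight of the ballots that meet $S$;
- $\mathrm{kept}(S,F)$, the weight of the ballots that meet $S$ and list no node of $F$ strictly before their first node of $S$;
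- the *exposure* $\lambda_H(c)$, the weight of the ballots that list $c$ and satisfy $\pi_{\le c}\cap H=\emptyset$.

Put $\mathrm{cov}^*=\max_{|S|\le k}\mathrm{cov}(S)$ and $\mathrm{kept}_b(S)=\min_{|F|\le b}\mathrm{kept}(S,F)$. For $H\subseteq S$, the definitions give
$$\mathrm{kept}(S,F)\ge \mathrm{cov}(S)-\sum_{c\in F}\lambda_H(c).\tag{1}$$

The ballot of a node $v$ in a live-edge graph lists the nodes that reach $v$. They appear in the order in which a backward breadth-first search from $v$ discovers them, starting with $v$ and breaking ties by a fixed rule. Two properties are immediate.

- **(B1)** Every listed node $s$ has a live path to $v$ whose other nodes lie in $\pi_{<s}$.
- **(B2)** Whether $c$ is listed, and if so the prefix $\pi_{\le c}$, do not depend on the edges entering $c$.

The *profile of $\theta$* gives $\pi$ the weight $\sum_v\Pr[\pi\text{ is the ballot of }v\text{ in }L_\theta]$. In this profile, $\mathrm{cov}=\sigma_\theta$.

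**Lemma 2.** *Use the profile of $\theta^-$. For every $\theta\in\Theta^b$ and every $S$, we have $\sigma_\theta(S)\ge\mathrm{kept}_b(S)$ and $\mathrm{OPT}_k(\theta)\le\mathrm{OPT}_{k+b}(\theta^+)$. Consequently,*
$$g(\Theta^b,S)\ge\frac{\alpha^*(\Theta)}{1+\beta}\cdot\frac{\mathrm{kept}_b(S)}{\mathrm{cov}^*}.$$

*Proof.* Let $F$ be the set of heads of the wrong edges. Suppose the ballot of $v$ is counted in $\mathrm{kept}(S,F)$. The path given by (B1) from its first seed enters no node of $F$. All its edges therefore have $p_e\ge l_e$, and it is live in $L_\theta$. This proves the first inequality.

Next take a path in $L_\theta$ starting from a set $O$. Its part after the last wrong edge, or the whole path if there is none, starts in $O\cup F$ and is live in $L_{\theta^+}$. So $\sigma_\theta(O)\le\sigma_{\theta^+}(O\cup F)$, which proves the second inequality. Finally, the subset property gives $\mathrm{OPT}_{k+b}(\theta^+)\le(1+\beta)\mathrm{OPT}_k(\theta^+)$. ∎

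The proof uses only that the wrong edges have at most $b$ distinct heads. All guarantees in this section thus hold even if *every* edge entering $b$ nodes is wrong.

### 3.2 Anchors

We begin with a fractional committee. Let $\phi(t)=\max\{1-t,0\}$ and $\Phi(t)=\int_0^t\phi\le1/2$. For real $K>0$, let $\Delta_K=\{z\in\mathbb R_{\ge0}^V:z(V)=K\}$, where $z(A)=\sum_{c\in A}z_c$. Define
$$D_z(c)=\sum_{\pi\ni c}w(\pi)\,\phi\big(z(\pi_{\le c})\big),\qquad \mu(z)=\frac1K\sum_\pi w(\pi)\,\Phi\big(z(\pi)\big).$$
The next two lemmas are proved in Appendix A.

**Lemma 3.** *For every profile and every $K>0$, some $z\in\Delta_K$ satisfies $D_z(c)\le\mu(z)$ for all $c\in V$.*

**Lemma 4 (cf. [14, 15]).** *Given a profile of total weight $W$ and an integer $h\ge0$, one can find a set $H$ with $|H|\le h$ and $\max_c\lambda_H(c)\le12W/(h+1)$. The time is polynomial in the size of the profile.*

For cascades, this yields a stability bound in which the size of the network does not appear.

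**Theorem 5 (anchors).** *For every $G$, every $\theta_0$ and every integer $1\le h\le n$, there is a set $H$ of at most $2h$ nodes such that, for all $S\supseteq H$ and all $\theta\in[0,1]^E$,*
$$|\sigma_\theta(S)-\sigma_{\theta_0}(S)|\le\frac{13}{h}\,\sigma_{\theta_0}(H)\,\|\theta-\theta_0\|_1 .$$

*Proof.* In any profile, let $H_0$ be the result of $h$ greedy steps for $\mathrm{cov}$. Every further marginal gain is at most $\mathrm{cov}(H_0)/h$. So the ballots that miss $H_0$ contribute at most this much to any exposure. Apply Lemma 4 to the ballots that meet $H_0$, and add the resulting nodes to $H_0$ to obtain $H$. Then
$$\max_c\lambda_H(c)\le 13\,\mathrm{cov}(H)/h.\tag{2}$$

Now use the profile of $\theta_0=(p^0_e)$. Call $c$ *discordant* if some edge entering $c$ is live in exactly one of $L_{\theta_0}$ and $L_\theta$. This has probability at most $\delta_c=\sum_{e\text{ enters }c}|p_e-p^0_e|$.

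Fix $v$. Let $P$ be the part of its ballot strictly before the first node of $S$, or the whole ballot if it misses $S$. Suppose that $P$ has no discordant node.

- If the ballot meets $S$, then $S$ reaches $v$ in both graphs, by (B1).
- Otherwise $P$ contains $v$, misses $S$, and is entered from outside by no live edge of either graph. So $S$ reaches $v$ in neither graph.

By (B2), the events "$c\in P$" and "$c$ is discordant" are independent. A union bound over $c$, summed over $v$, gives
$$|\sigma_\theta(S)-\sigma_{\theta_0}(S)|\le\sum_c\lambda_S(c)\,\delta_c .$$
Since $\lambda_S\le\lambda_H$ and $\sum_c\delta_c=\|\theta-\theta_0\|_1$, the claim follows from (2). ∎

The order $1/h$ is optimal. On a directed path with all probabilities 1, let $S$ be $H$ together with the first node. Deleting one suitable edge then costs at least $n/(2h+1)-1$ nodes.

### 3.3 Hardening a Seed Set

When $b$ is small, we can protect any seed set by trading its least useful members for anchors.

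> **Algorithm 1: Harden$(S_0,k,b)$**, for $|S_0|=k>12b$
> 1. $h\gets\lfloor\sqrt{12bk}\rfloor$.
> 2. Choose $k-h$ nodes $S_1\subseteq S_0$ greedily for $\mathrm{cov}$.
> 3. Apply Lemma 4, with parameter $h$, to the ballots that meet $S_1$, obtaining $H$.
> 4. Return $S=S_1\cup H$.

**Theorem 6.** *In any profile, Harden achieves $\mathrm{kept}_b(S)\ge(1-\sqrt{12\beta})^2\,\mathrm{cov}(S_0)$. In the profile of $\theta^-$, it achieves*
$$g(\Theta^b,S)\ge\big(1-7\sqrt\beta\big)\,\frac{\sigma_{\theta^-}(S_0)}{\mathrm{OPT}_k(\theta^+)}.$$

*Proof.* Apply (1) to the ballots that meet $S_1$, and then the subset property:
$$\mathrm{kept}_b(S)\ge\Big(1-\frac{12b}{h+1}\Big)\mathrm{cov}(S_1)\ge\Big(1-\frac{12b}{h+1}\Big)\Big(1-\frac hk\Big)\mathrm{cov}(S_0).$$
Both factors are at least $1-\sqrt{12\beta}$. The second claim follows from Lemma 2, because
$$\frac{(1-\sqrt{12\beta})^2}{1+\beta}\ge(1-\sqrt{12\beta})^2-\beta\ge1-7\sqrt\beta.\qquad∎$$

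Taking $S_0$ optimal for $\theta^-$ gives the first guarantee of Theorem 1, which is vacuous when $k\le12b$. Taking for $S_0$ the output of LUGreedy, the bound $\alpha(\Theta)(1-1/e)$ of [1, Theorem 2] survives $b$ wrong intervals up to the factor $1-7\sqrt\beta$.

### 3.4 Reaching the Threshold

Harden needs $k$ to be a large multiple of $b$. To reach $b=k-1$, we cannot lose any constant factor when comparing a seed with an error. We therefore score both on the scale supplied by Lemma 3. For $z\in\Delta_K$, put
$$U(S)=\sum_\pi w(\pi)\max_{s\in S\cap\pi}\phi\big(z(\pi_{<s})\big),\qquad D(F)=\sum_\pi w(\pi)\max_{c\in F\cap\pi}\phi\big(z(\pi_{\le c})\big),$$
where an empty maximum is 0. We will see that each error costs at most $\mu(z)$, while each greedy seed earns nearly $\mu(z)$.

> **Algorithm 2: DampedGreedy$(k,K,a)$**, for $0\le a<k\le K$
> 1. Take $z\in\Delta_K$ from Lemma 3.
> 2. Let $B$ maximize $D$ among the sets of $a$ nodes, and set $S\gets B$.
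> 3. Repeat $k-a$ times: add to $S$ a node $c$ maximizing $U(S\cup\{c\})$.
> 4. Return $S$.

**Theorem 7.** *Let $1\le b<k$. In any profile, the output of DampedGreedy satisfies:*

1. *$\mathrm{kept}_b(S)\ge\frac{1-\beta}{10}\,\mathrm{cov}^*$, if $K=2k$ and $a=b$;*
2. *$\mathrm{kept}_b(S)\ge\frac{(1-\beta)^2}{2(3-\beta)}\,\mathrm{cov}^*$, if $K=k/(1-\beta)$ and $a=0$.*

By Lemma 2, Setting 1 gives the second guarantee of Theorem 1. Setting 2 is weaker near the threshold, but it avoids the exhaustive search in line 2.

*Proof.* Write $\mu=\mu(z)$. We have $D\le U$, and $D(F)\le|F|\mu$ by Lemma 3. We prove three inequalities.

First, for all $S$ and $F$,
$$\mathrm{kept}(S,F)\ge U(S)-D(F).\tag{3}$$
We compare the two sides ballot by ballot. A kept ballot contributes at most its weight to the right side, and a ballot missing $S$ contributes at most 0. On any other ballot, some $c\in F$ strictly precedes the first seed $s$. Then $z(\pi_{\le c})\le z(\pi_{<s})$, so the contribution is again at most 0.

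Second,
$$\mathrm{cov}^*\le(2K+k)\mu.\tag{4}$$
Indeed, if $\pi$ contains a node $o$ of an optimal set $O$, then
$$1=\min\{z(\pi),1\}+\phi(z(\pi))\le2\Phi(z(\pi))+\phi(z(\pi_{\le o})).$$
Summing over these ballots gives $\mathrm{cov}^*\le2K\mu+D(O)$.

Third, with $j=k-a$, the output satisfies
$$U(S)-D(B)\ge j\Big(1-\frac j{2K}\Big)\Big(1-\frac aK\Big)\mu.\tag{5}$$
Let $T$ be the current set at some step, and let $u\in[0,1]$ be its score on $\pi$ in the definition of $U$. A left Riemann sum of a nonincreasing function dominates the integral, so
$$\sum_{c\in\pi}z_c\big(\phi(z(\pi_{<c}))-u\big)_+\ge\int_0^{z(\pi)}(\phi(t)-u)_+\,dt\ge\Phi(z(\pi))-u.$$
The last step uses that $\phi$ vanishes beyond 1. Summing over the ballots,
$$\sum_cz_c\big(U(T\cup\{c\})-U(T)\big)\ge K\mu-U(T).$$
Thus the greedy choice $c$ satisfies $K\mu-U(T\cup\{c\})\le(1-1/K)(K\mu-U(T))$. Since $U(B)\ge D(B)$, after $j$ steps we have
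$$U(S)-D(B)\ge\big(1-(1-1/K)^j\big)\big(K\mu-D(B)\big).$$
Now (5) follows from $(1-1/K)^j\le1-j/K+j^2/(2K^2)$ and $D(B)\le a\mu$.

*Setting 1.* Every $F$ with $|F|\le b$ has $D(F)\le D(B)$. By (3) and (5),
$$\mathrm{kept}_b(S)\ge(k-b)\Big(1-\frac{k-b}{4k}\Big)\Big(1-\frac b{2k}\Big)\mu\ge\frac{(k-b)\mu}2 .$$
By (4), $\mu\ge\mathrm{cov}^*/(5k)$.

*Setting 2.* Here (5) reads $U(S)\ge(k-\frac{k-b}2)\mu$. By (3), $\mathrm{kept}_b(S)\ge U(S)-b\mu\ge(k-b)\mu/2$. By (4), $\mu\ge\frac{1-\beta}{k(3-\beta)}\mathrm{cov}^*$. ∎

### 3.5 Discussion on the Robust Ratio

The guarantees above have the right order. As in [1, Theorem 3], we also consider random seed sets $\tilde S$ of size $k$. Define $\tilde\rho(k,b)$ like $\rho(k,b)$, maximizing $\min_{\theta\in\Theta^b}\mathbb E[\sigma_\theta(\tilde S)]/\mathrm{OPT}_k(\theta)$ over the distribution of $\tilde S$.

**Theorem 8.**

1. *$\rho(k,b)\le\max\{1-\beta,0\}$.*
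2. *If $\beta\le1/8$, then $\rho(k,b)\le\tilde\rho(k,b)\le1-\sqrt{\beta/8}$.*
3. *If $b\ge k$, then $k/(40b)\le\tilde\rho(k,b)\le k/(k+b)$.*

The proof is in Appendix B. For $\beta>1/8$ we have $1-\beta\le1-\sqrt{\beta/8}$, so Cases 1 and 2 complete the proof of Theorem 1. Randomization removes the threshold, but not the square root.

An efficient algorithm already loses $1/e$, and this slack can pay for the anchors. Its additional loss is then only linear in $\beta$.

**Theorem 9.** *Let $1\le b<k$ and $\epsilon,\gamma\in(0,1)$. In time polynomial in the input size, $1/\epsilon$ and $\log(1/\gamma)$, one can find $k$ seeds $S$ such that, with probability at least $1-\gamma$,*
$$g(\Theta^b,S)\ge\alpha^*(\Theta)\Big(\max\Big\{\Big(1-\frac1e\Big)(1-73\beta),\ \frac{(1-\beta)^2}8\Big\}-\epsilon\Big).$$
*Conversely, fix $x\in(0,1)$ and $\epsilon>0$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm achieves robust ratio $1-e^{-1/(1+x)}+\epsilon$ with probability $2/3$ on all instances with one-point $\Theta$ and $\beta\le x$.*

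The proof is in Appendix C. Note that $1-e^{-1/(1+x)}\le1-1/e-x/(2e)$, so the linear loss is necessary.

## 4 Wrong Estimates around Users

Errors may also cluster around a user, for example one whose followers are fake. We have seen that all edges entering a node count as a single error. Edges leaving a node behave differently.

One *underrated* user defeats every seed set. In the complete graph with intervals $[0,0]$, raising all edges out of one non-seed to 1 gives ratio $k/n$.

For *overrated* users, let $\theta_0$ be an estimate. Let $\Psi^b(\theta_0)$ consist of the vectors $\theta\le\theta_0$ that differ from $\theta_0$ only on edges incident to some set $F$ of at most $b$ nodes. In particular, the adversary may disconnect any $b$ users, including seeds.

**Theorem 10.** *Let $1\le b\le k/2$. For every $G$ and $\theta_0$, some set $S$ of $k$ nodes satisfies*
$$g(\Psi^b(\theta_0),S)\ge\frac12-O\Big(\sqrt{\beta\ln(1/\beta)}\Big).$$
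*No guarantee above $k/(2k-1)$ holds for all networks, even for $b=1$.*

Seeds can now fail, so no seed may carry much of the cascade either. We arrange this by hiding overloaded nodes from a random part of the voters.

*Proof.* We may assume that $\beta$ is below a small absolute constant. Put
$$y=\ln(1/\beta),\qquad K=\lceil k\sqrt{\beta y}\,\rceil,\qquad C=\frac{y+3}{1-e^{-y}}.$$
Then $2K<k$ and $bC<K$.

*A fixed point.* For $z\in\Delta_K$, delete each node $c$ independently with probability $\min\{1,(z_c-1)_+\}$. Let $w_z$ be the profile of $\theta_0$ in the remaining graph, averaged over the deletions. With $\psi(t)=\min\{1,(y+1-t)_+\}$, define
$$\Lambda_c(z)=\sum_{\pi\ni c}w_z(\pi)\,\psi\big(z(\pi_{<c})\big).$$
These functions are continuous. Apply Kakutani's theorem to the map $z\mapsto\arg\max_{z'\in\Delta_K}\sum_cz'_c\Lambda_c(z)$. We obtain $z$ such that every $c$ with $z_c>0$ has $\Lambda_c(z)=\tau$, where $\tau=\max_{c'}\Lambda_{c'}(z)$.

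Since $K<n$, some node is never deleted. It heads its own ballot, so $\tau\ge1$. A node with $z_c\ge2$ would have $\Lambda_c(z)=0$, so $z_c<2$ for all $c$. On any ballot, the nodes with $\psi(z(\pi_{<c}))>0$ therefore have total $z$-mass at most $y+3$. Hence
$$K\tau=\sum_cz_c\Lambda_c(z)\le\sum_\pi w_z(\pi)\min\{z(\pi),y+3\}.\tag{6}$$

*The seeds.* Let $H=\{c:z_c>1\}$. Then $|H|\le K$, and only nodes of $H$ are ever deleted. Let $M$ be the optimal spread of at most $k$ seeds in $G-H$ under $\theta_0$. Choose a set $O$ of at most $k-2K$ nodes whose spread in $G-H$ is at least $(1-2K/k)M$. Let $T$ consist of $K$ independent draws from $z/K$.

The *front* of $\pi$ is the prefix of nodes $c$ with $z(\pi_{<c})\le y$. Let $A$ be the $w_z$-weight of the ballots whose front meets $O\cup T$. A front has $z$-mass at least $\min\{z(\pi),y\}$, so $T$ meets it with probability at least
$$1-e^{-\min\{z(\pi),y\}}\ge\min\{z(\pi),y+3\}/C.$$
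By (6), $\mathbb EA\ge K\tau/C$.

Next consider a ballot that meets $O$. If $z(\pi)\le y$, its front is the whole ballot. Otherwise $T$ meets its front with probability at least $1-e^{-y}$. Thus also $\mathbb EA\ge(1-e^{-y})(1-2K/k)M$. Fix $T$ with $A\ge\mathbb EA$, and put $S=O\cup T\cup H$.

*The guarantee.* Take $\theta\in\Psi^b(\theta_0)$, with exceptional set $F$. Each node lies in fronts of total weight at most $\tau$. If a front meets $S$ and misses $F$, then (B1) gives a path from $S$ to the voter that avoids $F$. This path is live in $L_\theta$. Therefore
$$\sigma_\theta(S)\ge A-b\tau\ge\kappa M,\qquad\text{where }\kappa=\Big(1-\frac{bC}K\Big)(1-e^{-y})\Big(1-\frac{2K}k\Big).$$

A node reached in $L_\theta$ from an optimal seed set is either reached from $H$ in $L_\theta$, or reached by a path of $L_{\theta_0}$ that avoids $H$. So
$$\mathrm{OPT}_k(\theta)\le\sigma_\theta(H)+M\le(1+1/\kappa)\,\sigma_\theta(S).$$
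The ratio is at least $\kappa/(1+\kappa)\ge\kappa/2$, and $\kappa=1-O(\sqrt{\beta y})$.

*The upper bound.* Take $2k$ disjoint out-stars with $t$ leaves each, and a hub pointing to every leaf. All probabilities are 1. Any set $S$ of $k$ nodes misses some $k$ stars. Lower to 0 the hub's edges into those stars. Then $\sigma_\theta(S)\le kt+k$, while the hub and the centers of $k-1$ of those stars reach $(2k-1)t$ leaves. Let $t\to\infty$. ∎

## 5 Conclusion

We have shown that $k$ well-placed seeds tolerate $k-1$ wrong intervals in every network, and no more in the worst case. We have also determined the order of the loss for every number of errors.

Two algorithmic gaps remain. Near the threshold, our efficient algorithm has ratio of order $(1-\beta)^2$, whereas seed sets with ratio of order $1-\beta$ exist. Theorem 10 relies on a fixed point, and we do not know the best polynomial-time constant for overrated users.

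## Appendix A: Proofs of Lemmas

*Proof of Lemma 3.* For $z\in\Delta_K$ and $q\in\Delta_1$, let $f(z,q)=\sum_cq_cD_z(c)-\mu(z)$. This function is continuous and affine in $q$. It is convex in $z$, because $\phi$ is convex and $\Phi$ is concave.

A right Riemann sum of $\phi$ is at most the integral, so
$$\sum_{c\in\pi}z_c\,\phi(z(\pi_{\le c}))\le\Phi(z(\pi)).$$
Hence $f(Kq,q)\le0$ for every $q$. By the minimax theorem, some $z$ has $f(z,q)\le0$ for all $q$. ∎

*Proof of Lemma 4.* We use induction on $h$. For $h\le11$, take $H=\emptyset$.

For $h\ge12$, put $j=\lceil h/2\rceil$ and $K=j/4$. Minimizing $\max_cD_z(c)$ over $\Delta_K$ is a linear program. By Lemma 3 and $\Phi\le1/2$, its solution satisfies $D_z(c)\le W/(2K)=2W/j$ for all $c$.

Call $\pi$ *long* if $z(\pi)>1/2$. Say that $s\in\pi$ *settles* $\pi$ if $z(\pi_{<s})\le1/2$. The nodes that settle a long ballot have $z$-mass above $1/2$. So a node drawn from $z/K$ settles it with probability at least $2/j$. Greedy selection therefore gives a set $H_1$ of at most $j$ nodes, such that the unsettled long ballots weigh at most $(1-2/j)^jW\le e^{-2}W$.

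On every other ballot, a node $c$ with $\pi_{\le c}\cap H_1=\emptyset$ has $z(\pi_{\le c})\le1/2$. These ballots thus contribute at most $2D_z(c)\le8W/h$ to its exposure.

Apply the induction hypothesis, with $\lfloor h/2\rfloor$ nodes, to the unsettled long ballots, and add the result to $H_1$. Every exposure is then at most
$$\frac{8W}h+\frac{24e^{-2}W}{h+1}\le\Big(\frac{26}3+24e^{-2}\Big)\frac W{h+1}\le\frac{12W}{h+1}.\qquad∎$$

## Appendix B: Proof of Theorem 8

*Case 1.* Take a directed path on $n$ nodes, with all probabilities 1. Each of the $k$ seeds heads a segment that runs until the next seed or the end of the path. Delete the edges leaving the seeds of the $\min\{b,k\}$ longest segments. The spread is then at most $k+(1-\beta)_+n$.

If $b<k$, the path has at most $k$ pieces, so the optimum is $n$. Otherwise it has at most $k+1$ pieces, so the optimum is at least $n/2$. Let $n\to\infty$.

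*Case 2.* Let $t$ be a multiple of $k!$. Take a directed path on $N=kt$ nodes, together with $k$ disjoint out-stars on $t$ nodes each. All probabilities are 1.

Put $Q=N/b$. Delete the path edges whose index lies in a uniformly random residue class modulo $Q$. At most $b$ edges are deleted, so the optimum is always at least $N+(k-b-1)t\ge(2k-2b)t$.

Fix a seed set with $j$ seeds on the path, and let $i=\max\{j,b\}$. A path node at distance $d\ge0$ from its nearest upstream seed is lost with probability $\min\{d/Q,1\}$. A node with no upstream seed is always lost. At most $i$ nodes have any given distance, and $N/i\le Q$. So the expected number of lost path nodes is at least
$$i\sum_{d=0}^{N/i-1}\frac dQ=\frac{bkt}{2i}-\frac b2 .$$
The stars contribute at most $(k-j)t$. The expected spread is therefore at most
$$\Big(2k-j-\frac{bk}{2i}\Big)t+\frac b2 .$$

We have $j+bk/(2i)\ge\sqrt{2bk}$. For $j\ge b$ this is the AM–GM inequality. For $j<b$ it holds because $k/2\ge\sqrt{2bk}$. The bound applies to every seed set, and hence to every distribution over seed sets. Letting $t\to\infty$ and using $2b\le\sqrt{2bk}/2$,
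$$\tilde\rho(k,b)\le\frac{2k-\sqrt{2bk}}{2k-2b}\le1-\frac{\sqrt{2bk}}{4k}=1-\sqrt{\beta/8}.$$

*Case 3.* Let $\Theta=\{\theta_0\}$. Setting 1 of Theorem 7, with budget $2b$, gives a set $S'$ of $2b$ nodes with $\mathrm{kept}_b(S')\ge\mathrm{OPT}_{2b}(\theta_0)/20$. If $n<2b$, take $S'=V$ instead. Let $\tilde S$ be a uniformly random $k$-subset of $S'$. By the subset property and Lemma 2, every $\theta\in\Theta^b$ satisfies
$$\mathbb E\,\sigma_\theta(\tilde S)\ge\frac k{2b}\,\sigma_\theta(S')\ge\frac k{40b}\,\mathrm{OPT}_{2b}(\theta_0)\ge\frac k{40b}\,\mathrm{OPT}_k(\theta).$$

For the upper bound, take the complete graph with all probabilities 0. Some node is seeded with probability at most $k/n$. Raise $b$ of its outgoing edges to 1. The expected spread is at most $k+bk/n$, and the optimum is $k+b$. Let $n\to\infty$. ∎

## Appendix C: Proof of Theorem 9

*Anchors followed by greedy.* Suppose $73b\le k$, since otherwise the first bound is vacuous. In any profile, take $H$ satisfying (2) with $h=36b$. Add $k-72b$ nodes greedily for $\mathrm{cov}$, obtaining $S$. With $q=e^{-(1-72\beta)}$, the usual greedy analysis gives
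$$\mathrm{cov}(S)\ge(1-q)\,\mathrm{cov}^*+q\,\mathrm{cov}(H).$$
By (1) and (2), the errors cost at most $\frac{13}{36}\mathrm{cov}(H)$. Since $\frac{13}{36}<\frac1e\le q$,
$$\mathrm{kept}_b(S)\ge(1-q)\,\mathrm{cov}^*\ge(1-1/e)(1-72\beta)\,\mathrm{cov}^*.$$
As $(1-72\beta)/(1+\beta)\ge1-73\beta$, Lemma 2 gives the first bound. The second bound follows from Lemma 2 and Setting 2 of Theorem 7, because $(3-\beta)(1+\beta)\le4$. We run whichever algorithm has the better bound.

*Running time.* Both guarantees on $\mathrm{kept}_b$ hold in every profile, so we may use a sampled one. Let $\eta=\epsilon/4$. Draw $N=\lceil n^2\eta^{-2}\ln(2\cdot4^n/\gamma)\rceil$ independent live-edge graphs under $\theta^-$, and give each of their ballots weight $1/N$.

By Hoeffding's inequality, with probability at least $1-\gamma$, all $4^n$ values $\mathrm{kept}(S,F)$ are estimated within $\eta$. These include $\mathrm{cov}(S)=\mathrm{kept}(S,\emptyset)$. Each guarantee therefore transfers to the true profile with additive loss at most $2\eta$. The same sampling implements Harden.

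It remains to compute $z$ in DampedGreedy. This means minimizing the explicit convex function $\max_cD_z(c)-\mu(z)$ over $\Delta_K$. The ellipsoid method does so within $\eta/k$ in polynomial time. The error adds at most $\eta$ to $D(F)$ and to the right side of (4), so it costs at most $2\eta$ more. The total loss is at most $\epsilon\le\epsilon\,\mathrm{cov}^*$.

*Hardness.* Feige [18] proved that maximum coverage is NP-hard to approximate within $1-1/e+\epsilon'$, for every $\epsilon'>0$. Take an instance with budget $k'$ and optimum $C\ge1$. We may assume that $k'$ exceeds any fixed constant, since otherwise exhaustive search applies. Put $b=\lfloor xk'/(1+x)\rfloor$ and $k=k'-b$, so that $\beta\le x$.

Create a node for each set and $t=k'^2$ nodes for each element. Join each set to all copies of its elements with probability 1. Add $k+1$ dummy nodes, each with edges of probability 0 to all set nodes.

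Suppose that $S$ has robust ratio at least $r=1-e^{-1/(1+x)}+\epsilon$. Choose $k'-1$ sets that cover at least $(1-1/k')C$ elements. Take a dummy node outside $S$, and raise to 1 its edges to $b$ of those sets. This leaves the spread of $S$ unchanged. The dummy node and the other $k-1$ chosen sets now have spread at least $t(1-1/k')C$. So the sets in $S$ cover at least
$$r(1-1/k')C-k/t\ge(r-2/k')C$$
elements.

Add $b$ more sets greedily. The result has at most $k'$ sets, and falls short of $C$ by at most $(1-r+2/k')e^{-b/k'}C$. As $k'\to\infty$, this coefficient tends to $1/e-\epsilon e^{-x/(1+x)}$. We would thus approximate maximum coverage within a constant above $1-1/e$, which implies $\mathbf{NP}\subseteq\mathbf{BPP}$. ∎
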